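# Asymptotic normality in smooth density ratio models by weak duality

Claude

*Autonomous unpublished manuscript*

**Summary.** Fokianos (2004) showed that the local maximum empirical likelihood estimator in the $m$-sample density ratio model and its Lagrange multiplier are jointly asymptotically normal. We give a short, self-contained proof. A single quadratic expansion, combined with weak duality, yields the existence, the rate and the limit law together. We assume twice continuously differentiable weights with dominated derivatives, two linear independence conditions and positive limiting sample fractions. The multiplier is centred at the actual sample fractions. The third-moment condition of the original theorem is not needed and its rank condition is relaxed.

*Keywords*: Biased sampling; Duality; Empirical likelihood; Lagrange multiplier; Quadratic approximation

## 1. Introduction

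Consider $m$ independent random samples $x_{i1},\ldots,x_{in_i}$ from distributions $G_i$, $i=1,\ldots,m$, and put $q=m-1$. The density ratio model leaves $G_m$ unspecified and requires that

$$
\mathrm dG_i(x)=w(x,\theta_i)\,\mathrm dG_m(x),\qquad i=1,\ldots,q, \tag{1}
$$

for a known function $w>0$ and unknown vectors $\theta_i\in\mathbb R^d$. Empirical likelihood produces an estimator $\hat\theta$ of $\theta=(\theta_1',\ldots,\theta_q')'$, together with a vector $\hat\mu$ of Lagrange multipliers. Theorem 1 of Fokianos (2004), which extends the two-sample result of Qin (1998), asserts that $(\hat\theta,\hat\mu)$ is asymptotically normal. It underlies his analysis of kernel density estimators based on the pooled data.

The established route to such theorems is that of Qin and Lawless (1994), and it involves three expansions. The multiplier is first expanded as a function of $\theta$ on a ball of radius $n^{-1/3}$, where $n$ is the total sample size. The profile likelihood is next expanded on the boundary of the ball, where third moments and the law of the iterated logarithm are used to show that the maximum is interior. Finally the estimating equations are expanded. Fokianos (2004) refers to Qin and Lawless (1994) for the first two stages and carries out the third block by block. The same route is still followed in related models; see Zhang *et al.* (2026). Gilbert (2000) treated semiparametric biased sampling by empirical process methods, which also cover the estimator of $G_m$.

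A shorter argument is available for exponential weights $w=\exp(\alpha_i+x'\beta_i)$. There $\hat\mu$ is exactly the vector of sample fractions and $\hat\theta$ maximizes a concave dual likelihood (Qin and Zhang, 1997; Keziou and Leoni-Aubin, 2008; Cai *et al.*, 2017). Neither property holds for general $w$.

Our aim is to prove the general theorem from one expansion. We treat $\theta$ and $\mu$ as free variables and observe that the quadratic approximation to the criterion is strictly concave in $\theta$ and strictly convex in $\mu$. We may therefore *freeze* the multiplier at the saddle point of this quadratic. By weak duality the result bounds the profile likelihood from above on the whole ball, and the bound is asymptotically attained at the saddle point. This locates $\hat\theta$ to within $o_p(n^{-1/2})$ in one chain of inequalities. There is no separate proof of consistency or of a rate, no uniform expansion of the multiplier and no expansion of the estimating equations. The mixed second derivatives are never calculated.

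Several ingredients are borrowed. Duality for empirical likelihood is described by Owen (2001), and Newey and Smith (2004) obtained consistency and rates by inserting trial multipliers in a saddle point problem. Locating an optimum by comparison with a quadratic is standard; see Hjort and Pollard (1993) and van der Vaart (1998), theorem 5.23. Closest in method is Hjort *et al.* (2018), who approximated the product of a parametric and an empirical likelihood by a quadratic, after eliminating the multiplier and with separate conditions for consistency. We control remainders by an inequality of Glaeser (1963), using square roots in the spirit of Le Cam (1970). Whatever we need from these sources is proved below.

Section 2 states the results and Section 3 gives two applications. The proofs are in Appendix A.

## 2. Inference

Let $\theta_0$ be the true parameter and let $E_i$ and $\operatorname{var}_i$ refer to $G_i$. Suppose throughout that $\zeta_{in}=n_i/n\to\zeta_i>0$ for $i=1,\ldots,m$, and write $\zeta_n$ and $\zeta$ for the vectors of the first $q$ fractions. Set $w_i=w(x,\theta_i)$ for $i\le q$, $w_m=1$ and $h=(w_1-1,\ldots,w_q-1)'$. Up to an additive constant, the profile empirical log-likelihood is

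$$
\ell(\theta)=\max\Big[\sum_{i,j}\log\{np_{ij}\,w_i(x_{ij},\theta)\}:\ p_{ij}\ge0,\ \sum_{i,j}p_{ij}=1,\ \sum_{i,j}p_{ij}\,h(x_{ij},\theta)=0\Big], \tag{2}
$$

with value $-\infty$ if the constraints cannot be met.

For $\mu\in\mathbb R^q$ put $\mu_m=1-\mu_1-\ldots-\mu_q$ and $\eta=(\theta,\mu)$; pairs of vectors are always stacked in a column. Define

$$
s=1+\mu'h=\sum_{k=1}^m\mu_kw_k,\qquad \phi_i=\log(w_i/s),\qquad l(\eta)=\sum_{i,j}\phi_i(x_{ij},\eta). \tag{3}
$$

The domain of $l$ is the set where all the numbers $s_{ij}=s(x_{ij},\eta)$ are positive. On this domain

$$
\ell(\theta)\le l(\theta,\mu),\qquad\text{with equality if }\partial l/\partial\mu=0. \tag{4}
$$

Indeed, the constraints imply that $\sum p_{ij}s_{ij}=1$, so $\sum\log(np_{ij}s_{ij})\le\sum(np_{ij}s_{ij}-1)=0$. This is the inequality. If $\partial l/\partial\mu=0$, then $p_{ij}=1/(ns_{ij})$ satisfies $\sum p_{ij}h(x_{ij},\theta)=0$, and hence $\sum p_{ij}=\sum p_{ij}s_{ij}=1$. These weights give equality.

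We call a solution $\mu$ of $\partial l/\partial\mu=0$ a *multiplier* at $\theta$. Lagrange's rule provides one whenever $\ell(\theta)$ is finite, so $\ell(\theta)-n\log(n)$ is the function (6) of Fokianos (2004).

We assume that

(a) on a neighbourhood of $\theta_0$, $h(x,\cdot)$ is twice continuously differentiable, with first and second derivatives bounded by a $G_m$-integrable function of $x$,

(b) $b'h(x,\theta_0)=0$ for $G_m$-almost all $x$ only if $b=0$, and

(c) $\{\partial h(x,\theta_0)/\partial\theta'\}a=0$ for $G_m$-almost all $x$ only if $a=0$.

Dots denote derivatives with respect to $\eta$. With $\eta_0=(\theta_0,\zeta)$ and $\eta_n=(\theta_0,\zeta_n)$, let

$$
U_n=n^{-1/2}\,\dot l(\eta_n),\qquad D=-\sum_{i=1}^m\zeta_iE_i\{\ddot\phi_i(x,\eta_0)\},\qquad S=\sum_{i=1}^m\zeta_i\operatorname{var}_i\{\dot\phi_i(x,\eta_0)\}. \tag{5}
$$

The first lemma exhibits the saddle structure.

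**Lemma 1.** Under conditions (a)–(c), $D$ and $S$ are finite and $U_n\to N(0,S)$ in distribution. Moreover, in the partition corresponding to $(\theta,\mu)$,

$$
D=\begin{pmatrix}A&B'\\ B&-V\end{pmatrix} \tag{6}
$$

with $A$ and $V$ positive definite, and $D$ is non-singular.

The second lemma is the expansion. It compares

$$
\Lambda_n(z)=l(\eta_n+n^{-1/2}z)-l(\eta_n)\qquad\text{with}\qquad Q_n(z)=z'U_n-\tfrac12z'Dz .
$$

**Lemma 2.** Assume condition (a), and let $r_n\to\infty$ with $r_n=o(n^{1/2})$. There are random variables $\varepsilon_n=o_p(1)$ such that, for large $n$,

$$
\Lambda_n(z)\le Q_n(z)+\varepsilon_n\|z\|^2\qquad\text{whenever }\|z\|\le r_n. \tag{7}
$$

In addition, for every fixed $c>0$,

$$
\sup_{\|z\|\le c}|\Lambda_n(z)-Q_n(z)|=o_p(1). \tag{8}
$$

The choice $\delta_n=n^{-1/3}$ in the following theorem gives both lemma 1 and theorem 1 of Fokianos (2004); see remark 2 for the centring.

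**Theorem 1.** Assume conditions (a)–(c) and that $n_i/n\to\zeta_i>0$ for all $i$. Let $\delta_n\to0$ with $n^{1/2}\delta_n\to\infty$. With probability tending to 1, $\ell$ attains a finite maximum on the ball $\|\theta-\theta_0\|\le\delta_n$. Let $\hat\theta$ be any measurable choice of maximizer. With probability tending to 1, $\hat\theta$ is interior to the ball, it has a unique multiplier $\hat\mu$, and $\dot l(\hat\theta,\hat\mu)=0$. Furthermore,

$$
n^{1/2}\begin{pmatrix}\hat\theta-\theta_0\\ \hat\mu-\zeta_n\end{pmatrix}=D^{-1}U_n+o_p(1)\ \to\ N(0,W),\qquad W=D^{-1}SD^{-1}, \tag{9}
$$

in distribution.

*Remark 1.* The hypotheses of Fokianos (2004) imply ours. He assumes (a). He assumes that $E_m(hh')$ is positive definite, which gives (b), and that $E(\partial h/\partial\theta)$ has rank $qd$, which gives (c). A $q\times qd$ matrix can have that rank only when $d=1$, whereas (c) allows any $d$. His integrable bound on $\|h\|^3$ is not used here. Positivity of the $\zeta_i$ is implicit in his expression for $W$.

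*Remark 2.* The original statement centres $\hat\mu$ at $\zeta$, and its proof identifies $\zeta$ with $\zeta_n$ in computing the mean of the score. By result (9), that centring gives the limit $N(0,W)$ if and only if $n^{1/2}(\zeta_n-\zeta)\to0$. In general $\zeta_n$ must be used. As in the original, $D$ and $S$ are the limits of the normalized negative Hessian and score variance. We do not use the entries printed there, some of which contain misprints. For instance, the diagonal of the lower right block of $D$ must be negative.

*Remark 3.* Lemma 2 cannot be replaced by an appeal to the uniform law of large numbers for a dominated Hessian, because the hypotheses bound the derivatives of $w$ and not those of $\log(w)$. Take $m=2$, $G_2$ uniform on $(0,1)$, $\theta_0=0$ and $w(x,\theta)=\frac{15}{8}\{(x-\theta)^2+x^4\}$. All the original hypotheses hold. At $\theta=x$, however, $\partial^2\phi_1/\partial\theta^2=2x^{-4}+O(1)$, which is not $G_1$-integrable near 0. Thus $\ddot\phi_1$ has no integrable envelope on any neighbourhood of $\eta_0$.

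## 3. Applications

We record two consequences, neither of which is needed for theorem 1. The first is a closed form for $W$. The second concerns density estimation from real-valued observations. Let $K$ be an integrable kernel, let $b_n>0$ be non-random bandwidths and put $K_n(x)=K(x/b_n)/b_n$. The pooled estimator of the $k$th density that was proposed by Fokianos (2004) is

$$
\hat g_k(x)=\frac1n\sum_{i,j}\frac{w_k(x_{ij},\hat\theta)}{s(x_{ij},\hat\eta)}\,K_n(x-x_{ij}),\qquad \hat\eta=(\hat\theta,\hat\mu).
$$

Let $\tilde g_k$ be the same expression with $\eta_n$ in place of $\hat\eta$.

**Proposition 1.** Under the conditions of theorem 1,

$$
W=\begin{pmatrix}(A+B'V^{-1}B)^{-1}&0\\ 0&(V+BA^{-1}B')^{-1}-\operatorname{diag}(\zeta)+\zeta\zeta'\end{pmatrix}, \tag{10}
$$

and $\int|\hat g_k(x)-\tilde g_k(x)|\,\mathrm dx=O_p(n^{-1/2})$ for $k=1,\ldots,m$.

Thus $\hat\theta$ and $\hat\mu$ are asymptotically independent, as in the one-sample theory of Qin and Lawless (1994). For exponential weights, a formula of the same type as the upper block appears in Yuan *et al.* (2021). The second assertion is an integrated counterpart of the pointwise lemma 2 of Fokianos (2004).

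## 4. Outlook

The argument rests on the positive definiteness of $A$, which follows from the identity $\sum_i\mu_i\exp(\phi_i)=1$. In effect, $A$ is the Fisher information for predicting which sample an observation came from. For ordinary empirical likelihood with estimating equations the corresponding block vanishes, and a frozen multiplier would not locate the estimator.

Like the original result, theorem 1 is local: it does not concern maxima outside the shrinking ball. Both results also exclude the case where two of the $G_i$ coincide, since condition (b) then fails. For exponential weights that case is covered by the dual likelihood theory cited in Section 1.

## Appendix A

We use Euclidean and operator norms and usually suppress the argument $x$.

### A.1. Proof of lemma 1

We begin with bounds that require only condition (a). Choose $r\in(0,1)$ so small that, on the ball $\|\eta-\eta_0\|\le2r$, condition (a) applies and $\mu_1,\ldots,\mu_m\ge r$. Then $s\ge rw_i$ for all $i$. Let $v$ be any of the positive functions $w_1,\ldots,w_m,s$. Since $h(\cdot,\theta_0)$ is $G_m$-integrable, condition (a) provides a $G_m$-integrable $H(x)\ge1$ that bounds $\|\dot v\|$ and $\|\ddot v\|$ on this ball. For $\|\eta-\eta_0\|\le r$, Taylor's theorem gives

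$$
0<v(\eta-r\dot v/H)\le v-\frac{r\|\dot v\|^2}{H}+\frac{r^2\|\dot v\|^2}{2H},
$$

where $v$ and $\dot v$ without an argument are evaluated at $\eta$. Hence $\|\dot v\|^2\le2Hv/r$, which is Glaeser's inequality. Apply it to the derivatives of $\log(v)$ and $v^{1/2}$. After multiplying $H$ by a constant we have, on the ball of radius $r$,

$$
\|\dot\phi_i\|^2+\|\ddot\phi_i\|\le H/w_i,\qquad |v(\eta)^{1/2}-v(\tilde\eta)^{1/2}|\le H^{1/2}\|\eta-\tilde\eta\|. \tag{11}
$$

Put $M_i=H/w_i(\cdot,\theta_0)$. Then $E_i(M_i)=E_m(H)<\infty$, so $D$ and $S$ are finite.

Next, $\partial\phi_i/\partial\mu=-h/s$ and $\partial^2\phi_i/\partial\mu\,\partial\mu'=hh'/s^2$. Write $u_i=\partial\phi_i/\partial\theta$. Differentiating $\sum_i\mu_i\exp(\phi_i)=1$ once and twice in $\theta$ gives

$$
\sum_i\mu_iw_iu_i=0,\qquad -\sum_i\mu_iw_i\,\frac{\partial u_i}{\partial\theta'}=\sum_i\mu_iw_iu_iu_i'. \tag{12}
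$$

At $\theta_0$ we have $E_i(\cdot)=E_m(w_i\,\cdot)$. The first identity, taken at $\eta_n$, therefore shows that $E(U_n)=n^{1/2}(0,-E_m(h))=0$. By inequalities (11) and dominated convergence, $\dot\phi_i(\cdot,\eta_n)\to\dot\phi_i(\cdot,\eta_0)$ in $L^2(G_i)$. Thus $U_n$ differs from

$$
n^{-1/2}\sum_{i,j}\big[\dot\phi_i(x_{ij},\eta_0)-E_i\{\dot\phi_i(x,\eta_0)\}\big]
$$

by a term with mean 0 and variance tending to 0. The central limit theorem, applied to each sample, gives $U_n\to N(0,S)$.

The second identity and the formula for $\partial^2\phi_i/\partial\mu\,\partial\mu'$, taken at $\eta_0$, give

$$
A=\sum_i\zeta_iE_i(u_iu_i'),\qquad V=E_m(hh'/s).
$$

Condition (b) makes $V$ positive definite. If $a'Aa=0$, then every $a'u_i$ vanishes $G_m$-almost surely. So does $a'\,\partial w_k/\partial\theta=w_k\,a'(u_k-u_m)$ for each $k$, and $a=0$ by condition (c). Finally, $D$ is non-singular because $(a,-b)'D(a,b)=a'Aa+b'Vb$. ∎

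### A.2. Proof of lemma 2

Consider $\|y\|\le n^{-1/2}r_n$, with $n$ so large that all the points $\eta=\eta_n+y$ lie within distance $r$ of $\eta_0$. Set

$$
R_i(x,y)=\phi_i(\eta)-\phi_i(\eta_n)-y'\dot\phi_i(\eta_n)-\tfrac12y'\ddot\phi_i(\eta_0)y,\qquad \tau=\|y\|M_i^{1/2}.
$$

We claim that, for a constant $C$ depending only on $r$,

$$
R_i\le C\tau^2\quad\text{always},\qquad |R_i|\le C\tau^2\quad\text{if }\tau\le\tfrac12. \tag{13}
$$

If $\tau\le\frac12$, inequalities (11) show that $w_i\ge w_i(\eta_n)/4$, and hence $\|\ddot\phi_i\|\le4M_i$, on the segment from $\eta_n$ to $\eta$. So $|R_i|\le\frac52\tau^2$. If $\tau>\frac12$, we use inequalities (11) and $s\ge rw_i$ to obtain

$$
\left\{\frac{w_i(\eta)}{w_i(\eta_n)}\,\frac{s(\eta_n)}{s(\eta)}\right\}^{1/2}\le\left\{\frac{w_i(\eta)}{w_i(\eta_n)}\right\}^{1/2}\left\{1+\frac{H^{1/2}\|y\|}{s(\eta)^{1/2}}\right\}\le1+\tau+r^{-1/2}\tau .
$$

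Taking logarithms gives $R_i\le2(1+r^{-1/2})\tau+\tau+\frac12\tau^2\le C\tau^2$, and the claim follows.

Now define

$$
\omega_{in}(x)=\min\Big\{CM_i(x),\ \sup_{0<\|y\|\le n^{-1/2}r_n}|R_i(x,y)|/\|y\|^2\Big\}.
$$

Continuity of $\ddot\phi_i$ at $\eta_0$ implies that $\omega_{in}\to0$ pointwise, so $E_i(\omega_{in})\to0$ by dominated convergence. Also $D_n=-\ddot l(\eta_0)/n\to D$ in probability, by the law of large numbers. Hence

$$
\varepsilon_n=\frac1n\sum_{i,j}\omega_{in}(x_{ij})+\|D_n-D\|=o_p(1).
$$

By claim (13), $R_i\le\omega_{in}\|y\|^2$ always, and $|R_i|\le\omega_{in}\|y\|^2$ if $\tau\le\frac12$. Since

$$
\Lambda_n(z)-Q_n(z)=\sum_{i,j}R_i(x_{ij},n^{-1/2}z)+\tfrac12z'(D-D_n)z,
$$

inequality (7) follows. Likewise $|\Lambda_n-Q_n|\le\varepsilon_nc^2$ on $\|z\|\le c$, unless some $M_i(x_{ij})$ exceeds $n/(4c^2)$. That event has probability at most $\sum_in_i\,G_i\{M_i>n/(4c^2)\}$, which tends to 0 because $E_i(M_i)<\infty$. This proves equation (8). ∎

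### A.3. Proof of theorem 1

We work in the local co-ordinates $z=(t,\lambda)=n^{1/2}(\eta-\eta_n)$ and write $P_n(t)=\ell(\theta_0+n^{-1/2}t)-l(\eta_n)$. Let $z^*=(t^*,\lambda^*)=D^{-1}U_n$, which is $O_p(1)$, and let $Q^*=Q_n(z^*)$. Then

$$
Q_n(z)=Q^*-\tfrac12(z-z^*)'D(z-z^*). \tag{14}
$$

Assertions about the sample are understood to hold with probability tending to 1.

*Step 1: varying the multiplier.* Let $t_n=t^*+o_p(1)$, let $\theta=\theta_0+n^{-1/2}t_n$ and fix $\epsilon>0$. By equations (8) and (14),

$$
\Lambda_n(t_n,\lambda^*+b)=Q^*+\tfrac12b'Vb+o_p(1)\qquad\text{uniformly in }\|b\|\le\epsilon.
$$

The left-hand side is therefore larger everywhere on the sphere $\|b\|=\epsilon$ than at $b=0$. Its minimum over the ball is thus interior and yields a multiplier at $\theta$. Moreover, the function is not constant on any line through $b=0$, so the vectors $h(x_{ij},\theta)$ span $\mathbb R^q$. Hence $\partial^2l/\partial\mu\,\partial\mu'=\sum hh'/s^2$ is positive definite on the convex domain of $l(\theta,\cdot)$, and the multiplier is unique. By the equality in expression (4), the minimum equals $P_n(t_n)$. As $\epsilon$ is arbitrary,

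$$
P_n(t_n)=Q^*+o_p(1),\quad\text{and the multiplier at }t_n\text{ is }\lambda^*+o_p(1). \tag{15}
$$

*Step 2: freezing the multiplier.* The point $\theta_0+n^{-1/2}t^*$ lies in the ball $\|\theta-\theta_0\|\le\delta_n$, and $\ell$ is finite there by result (15). The maximum of $\ell$ over the ball is attained, since $\prod p_{ij}w_i(x_{ij},\theta)$ is continuous on the compact set of feasible pairs $(\theta,p)$. Write $\hat t=n^{1/2}(\hat\theta-\theta_0)=t^*+a$. We use in turn result (15), maximality, inequality (4), and inequality (7) with $r_n=2n^{1/2}\delta_n$:

$$
Q^*+o_p(1)=P_n(t^*)\le P_n(\hat t)\le\Lambda_n(\hat t,\lambda^*)\le Q^*-\tfrac12a'Aa+2\varepsilon_n\big(\|z^*\|^2+\|a\|^2\big).
$$

Since $A$ is positive definite and $\varepsilon_n=o_p(1)$, this forces $a=o_p(1)$. Step 1 now applies with $t_n=\hat t$, and together with lemma 1 it gives result (9).

Finally, $\hat\theta$ is interior because $\hat t=O_p(1)$. As $\partial^2l/\partial\mu\,\partial\mu'$ is non-singular, the implicit function theorem gives a differentiable multiplier $\mu(\theta)$ near $\hat\theta$. Differentiating $\ell(\theta)=l\{\theta,\mu(\theta)\}$ at its maximum, where $\partial l/\partial\mu=0$, yields $\partial l/\partial\theta=0$. ∎

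### A.4. Proof of proposition 1

Evaluate all functions at $\eta_0$ and put $c_i=E_i(\dot\phi_i)$. The first identity in (12) gives

$$
\sum_i\zeta_ic_i=0,\qquad S=\operatorname{diag}(A,V)-\sum_i\zeta_ic_ic_i'.
$$

Since $-\partial\phi_i/\partial\mu_k=\exp(\phi_k)-\exp(\phi_m)$, the column of $D$ that belongs to $\mu_k$ is $E_m(w_k\dot\phi_k-\dot\phi_m)=c_k-c_m$. It follows that $D^{-1}c_i=(0,e_i-\zeta)$, where $e_1,\ldots,e_q$ are the unit vectors of $\mathbb R^q$ and $e_m=0$. The second term of $S$ thus contributes $-\operatorname{diag}(\zeta)+\zeta\zeta'$ to the lower right block of $W$, and nothing elsewhere.

With $J=\operatorname{diag}(I_{qd},-I_q)$, the first term of $S$ is $(JD+DJ)/2$, so it contributes $(D^{-1}J+JD^{-1})/2$. This matrix is block diagonal, and the Schur complement formula for the diagonal blocks of $D^{-1}$ gives equation (10).

For the second assertion put $f_k=w_k/s\le1/r$. For $\eta$ and $\eta_n$ within distance $r$ of $\eta_0$,

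$$
|f_k(\eta)-f_k(\eta_n)|=\frac{|w_k(\eta)-w_k(\eta_n)-f_k(\eta)\{s(\eta)-s(\eta_n)\}|}{s(\eta_n)}\le\frac{(1+r^{-1})H}{s(\eta_n)}\,\|\eta-\eta_n\|.
$$

The average $n^{-1}\sum_{i,j}H(x_{ij})/s(x_{ij},\eta_n)$ has expectation $E_m(H)$ and so is $O_p(1)$. Since $\int|K_n|=\int|K|$ and $\|\hat\eta-\eta_n\|=O_p(n^{-1/2})$, the assertion follows. ∎
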